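# How Many Polytopes Does the Regret Set of a Constrained Markov Decision Process Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy of a Constrained Markov Decision Process (CMDP) is typically feasible and near-optimal only for some initial distributions. Tercan and Ozay approximate this regret set from inside by a polytope built from one dual solution. They measure its size by the hit rate, the probability that it contains a random initial distribution. We determine how far this approximation can be improved by using many polytopes, or any other convex sets. With $K$ constraints, we construct a regret set that needs $(c\sqrt K/\alpha)^{K/2}$ convex subsets, for an absolute constant $c>0$, before its hit rate is recovered within $\alpha$. We then prove that no example is much worse: $\alpha^{-K/2}(K\ln(1/\alpha))^{O(K)}$ duality polytopes always suffice. This bound is independent of the numbers of states and actions, the discount factor, the reward scale and the regret level, and it needs no strict feasibility.

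## I. Introduction

A CMDP asks for a policy that maximizes expected reward while keeping several expected utilities above given thresholds [1]. The constraints are averaged over the initial state, so the solution depends on the initial distribution. The continuity and robustness of CMDP solutions under changes in the data are studied in [2], [3].

Tercan and Ozay [4] ask for the set of initial distributions on which a given policy is feasible and within $\epsilon$ of optimal. This regret set is generally nonconvex. They show that a dual solution at one nominal distribution certifies a polytope inside it, and they compare the two sets by sampling from a Dirichlet distribution. In their pendulum example, the polytopes have hit rates $0.26$, $0.01$ and $0.51$, against true values of $0.33$, $0.01$ and $0.51$. They give no bound on this gap, or on how quickly further polytopes would close it.

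Existing tools do not settle the question. The distributions with regret above $\epsilon$ form a convex set, so one could apply results on approximating convex sets by halfspaces [5]–[7]. For an error $\alpha$, these give an exponent of $1/\alpha$ that grows with the number of states. One could instead discretize the Lagrange multipliers, as is done for separable convex programs in [8]. This certifies the distributions whose regret is below $\epsilon$ by some margin. However, the size of the grid depends on the scale of the problem, and the margin may contain almost all of the probability.

In this paper, we show that the number of constraints alone governs the worst case. For fixed $K$, the number of convex pieces needed is $\alpha^{-K/2}$ up to logarithmic factors. For fixed $\alpha$, it is $K^{\Theta(K)}$. The lower bound holds for arbitrary convex sets and for a policy that is optimal at a nominal distribution. The upper bound uses only the polytopes of [4].

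The lower bound embeds the classical counting of caps of a curved body [6] in a CMDP. Most of our work goes into showing that additional states cannot produce a worse example. For this we use Dudley's projection idea [5] and the change of variables from a minimizer to a gradient. The latter underlies the Kac–Rice formula [9] and objective perturbation [10]; see also [11] on randomly tilted minimizers. To our knowledge, the resulting dimension-free estimates, Lemmas 2 and 3, are new.

## II. Preliminaries

### A. CMDPs and Regret Sets

We consider a CMDP with finite state set $\mathcal S=\{s_1,\dots,s_n\}$, finite action set $\mathcal A$, transition probabilities $\mathcal P$, reward $r$, utilities $\mathbf c=(c_1,\dots,c_K)$, thresholds $\tau\in\mathbb R^K$ and discount factor $\gamma\in[0,1)$. For a policy $\pi$, the vector $V_f^\pi\in\mathbb R^n$ lists the expected discounted sums of $f$ from each state. We write $V_f^\pi(\beta)=\beta^\top V_f^\pi$ for an initial distribution $\beta\in\Delta_{\mathcal S}$. The optimal value $V^*(\beta)$ is the maximum of $V_r^\pi(\beta)$ subject to $V_{\mathbf c}^\pi(\beta)\ge\tau$.

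Following [4], the $(0,\epsilon)$-regret set of $\pi$ is
$$
\mathcal R_\epsilon=\{\beta\in\Delta_{\mathcal S}: V_{\mathbf c}^\pi(\beta)\ge\tau,\ \ V^*(\beta)-V_r^\pi(\beta)\le\epsilon\}.
$$
The *hit rate* of a set is its probability under $\mu$, the uniform (flat Dirichlet) distribution on $\Delta_{\mathcal S}$. Other sampling distributions are treated in Section IV.

**Problem 1.** Given $K$ and $\alpha$, find the least number $N(K,\alpha)$ with the following property. For every CMDP with $K$ constraints, every $\pi$ and every $\epsilon\ge0$, some $N(K,\alpha)$ convex subsets of $\mathcal R_\epsilon$ cover it except for a set of hit rate at most $\alpha$.

The number of states is unrestricted, so it is not evident that $N(K,\alpha)$ is finite.

### B. Duality Polytopes

When the CMDP is feasible at $\beta$, the value $V^*(\beta)$ equals that of the linear program (LP)
$$
\begin{aligned}
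\min_{W\in\mathbb R^n,\ \lambda\ge0}\quad&\beta^\top W-\tau^\top\lambda\\
\text{s.t.}\quad&W(s)\ge r(s,a)+\lambda^\top\mathbf c(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)W(s')\quad\forall s,a.
\end{aligned}\tag{D}
$$
For fixed $\lambda$, the componentwise least $W$ satisfying these inequalities is $W_\lambda$, the optimal value vector of the unconstrained MDP with reward $r+\lambda^\top\mathbf c$ [1]. Each feasible pair $(W,\lambda)$ gives a polytope
$$
P(W,\lambda)=\{\beta\in\Delta_{\mathcal S}:V_{\mathbf c}^\pi(\beta)\ge\tau,\ \ \beta^\top(W-V_r^\pi)-\tau^\top\lambda\le\epsilon\}\subseteq\mathcal R_\epsilon .
$$
We call it a *duality polytope* if $(W,\lambda)$ is optimal in (D) for some nominal distribution. These are the polytopes of [4, Proposition 1]. Requiring optimality loses nothing.

**Lemma 1.** Every nonempty $P(W,\lambda)$ is contained in a duality polytope.

*Proof.* Take $\beta^\circ\in P(W,\lambda)$, and solve (D) at $\beta^\circ$ over pairs $(W',\lambda')$ with the additional constraints
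$$W'-(\tau^\top\lambda')\mathbf 1\le W-(\tau^\top\lambda)\mathbf 1 .$$
This LP is feasible and bounded below by $V^*(\beta^\circ)$. Let $u\ge0$ be optimal multipliers of the additional constraints. An optimal pair then solves (D) at the distribution proportional to $\beta^\circ+u$, and its polytope contains $P(W,\lambda)$. ∎

### C. Log-Concave Distributions

A distribution is log-concave if it has a log-concave density on some affine subspace, possibly a point. This property is preserved by affine maps and by conditioning on a convex set of positive probability. We use two further facts.

- **(F1)** A log-concave density $q$ on $\mathbb R^d$ with mean $\bar u$ satisfies $\sup q\le e^dq(\bar u)$ [12].
- **(F2)** Let $Y$ be a real log-concave variable with mean $m$ and standard deviation $\sigma>0$. Its density is at most $1/\sigma$, and $\mathbb P(Y\le m)\ge1/e$. Moreover, $\mathbb P(|Y-m|>u\sigma)\le e^{1-u}$ for $u\ge1$ [13, Section 5].

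## III. Obtaining Bounds for $N(K,\alpha)$

We first construct the example. We then prove two lemmas and combine them into a nearly matching upper bound. Throughout, $\|\cdot\|$ is the Euclidean norm.

### A. Lower Bound for Convex Inner Approximations

**Theorem 1.** Fix $\gamma\in[0,1)$. In each case below, there are a CMDP with $K$ constraints, a policy that is optimal at a nominal distribution of full support, and an $\epsilon>0$ with the stated property.

**(a)** For $K\ge1$ and $0<\alpha\le1/6$, covering $\mathcal R_\epsilon$ up to hit rate $\alpha$ requires at least
$$\frac1{48}\left(\frac{\sqrt K}{3300\,\alpha}\right)^{K/2}$$
convex subsets of $\mathcal R_\epsilon$.

**(b)** For all sufficiently large $K$, the set $\mathcal R_\epsilon$ has hit rate at least $0.99$, while every union of at most $K^{K/5}$ convex subsets of it has hit rate at most $0.01$.

*Proof.* Let $M$ be a large multiple of $K$. The CMDP has $K$ demand states, $K$ idle states, and $K$ groups of $M/K$ service states. All states are absorbing, $\mathcal A=\{0,1/M,\dots,2\}$, and $\tau=0$. The nonzero rewards and utilities are $1-\gamma$ times the following.

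- At a service state of group $k$, action $a$ gives reward $-a^2$ and utility $a$ in constraint $k$.
- At demand state $k$, every action gives utility $-\sqrt{M/K}$ in constraint $k$.

The policy $\pi$ always plays $a=1$.

*The regret.* Let $\beta$ put mass $p_k/M$ on demand state $k$, mass $y/M$ on the idle states, and mass $m_k>0$ on group $k$. Constraint $k$ says that the mean action in group $k$ is at least
$$v_k=\frac{p_k}{\sqrt{MK}\,m_k}.$$
Thus $\pi$ is feasible exactly when $v\le\mathbf 1$. By Jensen's inequality, it is optimal at every distribution with $v=\mathbf 1$, including ones of full support.

For $v\le\mathbf 1$, the least feasible mean of $a^2$ in group $k$ lies between $v_k^2$ and $v_k^2+M^{-2}$. The upper estimate follows by randomizing between adjacent actions. Hence the regret $\varrho=V^*(\beta)-V_r^\pi(\beta)$ satisfies
$$
M(1-\varrho)=\mathbf 1^\top p+y+\sum_k\frac{p_k^2}{Km_k}+O(1/M).\tag{1}
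$$

We now let $M\to\infty$ with $K$ fixed. Under $\mu$, the pair $(p,y)$ has density proportional to $y^{K-1}(1-(\mathbf 1^\top p+y)/M)_+^{M-1}$ on the nonnegative orthant. It therefore converges in total variation to independent variables $p_k\sim\mathrm{Exp}(1)$ and $y\sim\mathrm{Gamma}(K,1)$. Also, $Km_k$ has mean $1+O(1/M)$ and variance $O(1/M)$. Hence the convex set
$$\mathcal G=\{\beta:\ |Km_k-1|\le M^{-1/3},\ p_k\le M^{1/10}\ \ \forall k\}$$
has probability tending to one.

Define $Z=\|p\|^2+\mathbf 1^\top p+y$. On $\mathcal G$, the policy $\pi$ is feasible for large $M$, and (1) gives $|M(1-\varrho)-Z|\le\zeta$ for some $\zeta=\zeta_M\to0$. Fix $\vartheta\in\mathbb R$ and $w>0$, and set $\epsilon=1-\vartheta/M$. Then $Z\ge\vartheta-\zeta$ on $\mathcal R_\epsilon\cap\mathcal G$, and $\mathcal R_\epsilon$ contains the band
$$\mathcal B=\{\beta\in\mathcal G:\ \vartheta+\zeta\le Z\le\vartheta+w-\zeta\}.$$
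Its hit rate tends to the probability of $\vartheta\le Z\le\vartheta+w$ under the limiting law.

*A convex subset covers little of the band.* Let $C\subseteq\mathcal R_\epsilon$ be convex and meet $\mathcal G$. The image of $C\cap\mathcal G$ in the coordinates $(p,y)$ is convex and avoids the open convex set $\{Z<\vartheta-\zeta\}\subset\mathbb R^{K+1}$. We separate the two sets by a hyperplane. A nonzero linear function that is bounded above on the second set has a positive coefficient of $y$. After scaling, it therefore has the form
$$y+\mathbf 1^\top p+2u^\top p=Z-\|p-u\|^2+\|u\|^2 ,$$
and its supremum on that set is $\vartheta-\zeta+\|u\|^2$. Consequently, $Z-\|p-u\|^2\ge\vartheta-\zeta$ on $C\cap\mathcal G$.

On $C\cap\mathcal B$, the vector $p$ thus lies in a ball of radius $\sqrt w$. Given $p$, the variable $y$ lies in an interval of length $w$. The limiting densities of $p$ and $y$ are at most $1$ and $K^{-1/2}$, and the unit ball has volume at most $(2\pi e/K)^{K/2}$. Uniformly in $C$,
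$$
\mu(C\cap\mathcal B)\le\frac{w}{\sqrt K}\left(\frac{17.1\,w}{K}\right)^{K/2}+o(1).\tag{2}
$$

*Choice of the band.* Under the limiting law, $Z$ has mean $4K$ and variance $30K$.

For (a), Chebyshev's inequality gives $\mathbb P(|Z-4K|\le8\sqrt K)>1/2$. Split this range into $J=\lfloor1/(6\alpha)\rfloor$ intervals of length $w=16\sqrt K/J\le192\alpha\sqrt K$. One of them has probability above $1/(2J)$, and we take it as $[\vartheta,\vartheta+w]$. For large $M$, a family that misses at most $\alpha\le1/(6J)$ must cover a part of $\mathcal B$ of hit rate at least $1/(3J)$. By (2), each member covers at most $(16/J)(3300\alpha/\sqrt K)^{K/2}$. This proves (a).

For (b), take $\vartheta=4K-K^{0.55}$ and $w=2K^{0.55}$. The limiting probability of the band is at least $1-30K^{-0.1}$. By (2), any $K^{K/5}$ convex subsets cover a part of it of hit rate at most $2K^{0.05}(35K^{-0.05})^{K/2}+o(1)$. Taking first $K$ and then $M$ large proves (b). ∎

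### B. Probability Near the Boundary of the Regret Set

We now fix an arbitrary CMDP, a policy $\pi$ and a level $\epsilon$. For $\lambda\in\mathbb R^K$ and $x\in\mathbb R^n_+$, define
$$g_i(\lambda)=W_\lambda(s_i)-V_r^\pi(s_i)-\tau^\top\lambda-\epsilon,\qquad G_x=\sum_ix_ig_i .$$
Each $g_i$ is a maximum of finitely many affine functions.

The feasible set of (D) contains no line. Indeed, a direction $(W',\lambda')$ of a line would have $\lambda'=0$ and $W'=\gamma\mathcal PW'$, so $W'=0$. Finite optima are therefore attained at vertices. Fix a cube $\Lambda=[0,\ell]^K$, with $\ell>0$, that contains the multipliers of all vertices, and put
$$\phi(x)=\min_{\lambda\in\Lambda}G_x(\lambda).$$
The function $\phi$ is concave and positively homogeneous. If $\pi$ is feasible at $\beta=x/\mathbf 1^\top x$, then for $\lambda\in\Lambda$,
$$
\beta\in\mathcal R_\epsilon\iff\phi(x)\le0,\qquad\beta\in P(W_\lambda,\lambda)\iff G_x(\lambda)\le0.\tag{3}
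$$

Both lemmas below use the same smoothing. Let $\Omega\subset\mathbb R^K$ be a bounded polytope with nonempty interior, and let $b$ be its logarithmic barrier, shifted to be nonnegative. Let $g_i^\eta$ be the convolution of $g_i$ with a centered Gaussian of covariance $\eta I$. On the interior of $\Omega$, set
$$G_x^\eta=\eta b+\sum_ix_ig_i^\eta .$$
This function is smooth, has a positive definite Hessian, and tends to infinity at the boundary. Its gradient is therefore a diffeomorphism onto $\mathbb R^K$. Jensen's inequality gives $G_x^\eta\ge G_x$, and $G_x^\eta\to G_x$ pointwise as $\eta\to0$. Hence $\min G_x^\eta\to\min_\Omega G_x$.

The first lemma shows that a small move toward the mean rarely changes the sign of $\phi$, however large $n$ is.

**Lemma 2.** Let $x$ be any log-concave random vector in $\mathbb R_+^n$ whose mean $\bar x$ satisfies $\phi(\bar x)>0$. Let $D=\binom{K+2}{2}$. For every $t>0$,
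$$\mathbb P\big(\phi(x)\le0<\phi(x+t\bar x)\big)\le2Dt .$$

*Proof.* Write $x'=(x+t\bar x)/(1+t)$, and let $T:\mathbb R^n\to\mathbb R^D$ be affine. Then $Tx$ has a log-concave density $q$ on an affine subspace of dimension $d\le D$, with mean $\bar u=T\bar x$. The density of $Tx'$ at $u$ is $(1+t)^dq(u')$, where $u'=(1+t)u-t\bar u$. Log-concavity and (F1) give
$$q(u)\ge q(u')^{1/(1+t)}q(\bar u)^{t/(1+t)}\ge e^{-dt}q(u').$$
For every Borel function $\psi\ge0$, it follows that
$$
\mathbb E\,\psi(Tx')\le e^{2Dt}\,\mathbb E\,\psi(Tx).\tag{4}
$$

The function $\phi$ may depend on all $n$ coordinates, so (4) does not apply to it directly. We instead use an integral of nonnegative functions, each of which depends on only $D$ affine forms.

Smooth with $\Omega=\Lambda$, and let $\lambda_x(\xi)$ solve $\nabla G_x^\eta(\lambda)=\xi$. Let $\chi\ge0$ be bounded and continuous, and let $\kappa$ be the uniform density on a ball about the origin of $\mathbb R^K$. Changing variables gives
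$$
\int\kappa(\xi)\,\chi\big(G_x^\eta(\lambda_x(\xi))\big)\,d\xi
=\int\kappa\big(\nabla G_x^\eta(\lambda)\big)\,\chi\big(G_x^\eta(\lambda)\big)\,\big|\det\nabla^2G_x^\eta(\lambda)\big|\,d\lambda .
$$
For fixed $\lambda$, the integrand on the right is a nonnegative function of the value, gradient and Hessian at $\lambda$. These are $1+K+K(K+1)/2=D$ affine functions of $x$. Apply (4) at each $\lambda$ and integrate. Then shrink the ball to the origin, and let $\eta\to0$. Bounded convergence, applied to the left side of the identity, yields
$$\mathbb E\,\chi(\phi(x'))\le e^{2Dt}\,\mathbb E\,\chi(\phi(x)).$$

Letting $\chi$ increase to the indicator of $(0,\infty)$, we obtain $\mathbb P(\phi(x)>0)\ge e^{-2Dt}\,\mathbb P(\phi(x')>0)$. By concavity, $\phi(x)>0$ implies $\phi(x')>0$. The difference of these two events therefore has probability at most $1-e^{-2Dt}\le2Dt$. ∎

### C. A Common Set of Approximate Minimizers

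The second lemma finds a small set of multipliers, chosen without knowing $x$, that nearly minimizes $G_x$. A uniform grid would give the exponent $K$. To obtain $K/2$, we sample multipliers according to curvature.

**Lemma 3.** Let $x_1,\dots,x_n$ be independent $\mathrm{Exp}(1)$ variables, and let $\Omega\subset\mathbb R^K$ be a bounded polytope with nonempty interior. There is a set $\mathcal T\subset\Omega$ of $2K+1$ test points with the following property. For any convex Lipschitz functions $g_1,\dots,g_n$ on $\mathbb R^K$ and any $0<h\le1/6$, some set $\mathcal N\subset\Omega$ of size at most $h^{-K/2}(K\ln(1/h))^{O(K)}$ satisfies
$$
\mathbb P\Big(\max_{\mathcal T}|G_x|\le1\ \text{ and }\ \min_{\mathcal N}G_x>\min_\Omega G_x+h\Big)\le h .
$$

*Proof.* By John's theorem [14], an affine change of variables places $\Omega$ between the balls of radii $2$ and $2K$ about the origin. Take $\mathcal T=\{0,\pm e_1,\dots,\pm e_K\}$.

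Choose $\eta$ so small that, outside an event of probability $h/3$, we have $G_x^\eta\le G_x+1$ on $\mathcal T$ and $\min G_x^\eta\le\min_\Omega G_x+h/2$. Call $x$ *regular* if these two inequalities hold and $\max_{\mathcal T}|G_x|\le1$. For regular $x$, it suffices that $\mathcal N$ meets
$$I_x=\{\lambda:\ G_x^\eta(\lambda)\le\min G_x^\eta+h/2,\ \ \|\nabla G_x^\eta(\lambda)\|\le1\}.$$

Obtain $f_0$ from $\eta b+\|\lambda\|^2/2$, and $f_i$ from $g_i^\eta$, by subtracting the tangent affine function at the origin. These functions are convex and nonnegative. For $z\in\mathbb R_+^n$, write
$$F_z=f_0+\sum_iz_if_i,\qquad H_z=\nabla^2F_z=I+\nabla^2G_z^\eta .$$
Sums over $i$ run from $1$ to $n$, and integrals over $\lambda$ are taken within the interior of $\Omega$.

*Step 1: each $I_x$ carries curvature.* Let $\lambda^*$ minimize $G_x^\eta$, and let $\|\xi-\lambda^*\|\le\sqrt h$. The minimizer $\lambda$ of $G_x^\eta(\lambda)+\|\lambda-\xi\|^2/2$ satisfies $\xi=\lambda+\nabla G_x^\eta(\lambda)$. Comparing its objective value with that of $\lambda^*$ shows that $\lambda\in I_x$. Thus the image of $I_x$ under $\lambda\mapsto\lambda+\nabla G_x^\eta(\lambda)$ contains a ball of radius $\sqrt h$, and
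$$
\int_{I_x}\det H_x\,d\lambda\ \ge\ v:=(h/K)^{K/2}.\tag{5}
$$

*Step 2: weighted slopes are bounded on $I_x$.* For a smooth convex $f\ge0$, the tangent inequality at $\lambda$, evaluated at $\pm e_k$, gives
$$
|\partial_kf(\lambda)|\le\lambda^\top\nabla f(\lambda)+f(e_k)+f(-e_k).\tag{6}
$$
For regular $x$, the values of $G_x^\eta$ on $\mathcal T$ lie in $[-1,2]$. Hence $|\partial_kG_x^\eta(0)|\le3$ and $F_x(e_k)+F_x(-e_k)\le7$. On $I_x$ we then have $\|\nabla F_x\|\le1+3\sqrt K+2K\le6K$, so $\lambda^\top\nabla F_x\le12K^2$.

Put $B=20K^3$ and $\sigma_i(\lambda)=\|\nabla f_i(\lambda)\|_1/B$ for $0\le i\le n$. The right side of (6) is linear in $f$. Summing (6) with weights $1,x_1,\dots,x_n$, and then over $k$, we obtain for regular $x$
$$
\sigma_0+\sum_ix_i\sigma_i\le1\qquad\text{on }I_x.\tag{7}
$$

*Step 3: a reference measure of bounded mass.* By (7), a steep function must have a small weight on $I_x$. We discount its curvature accordingly, and define
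$$\hat H=\nabla^2f_0+\sum_i\frac{\nabla^2f_i}{1+\sigma_i},\qquad\Phi=\sum_i\ln(1+\sigma_i).$$
Neither quantity depends on $x$. We claim that for every $0<a\le1$,
$$
\int e^{-\sigma_0-a\Phi}\det\hat H\,d\lambda\le(2B/a)^K.\tag{8}
$$
For fixed $z\ge0$, the map $\nabla F_z$ is injective and $\|\nabla F_z\|_1/B\le\sigma_0+\sum_iz_i\sigma_i$. Therefore
$$\int e^{-\sigma_0-\sum_iz_i\sigma_i}\det H_z\,d\lambda\le\int_{\mathbb R^K}e^{-\|\xi\|_1/B}d\xi=(2B)^K .$$
Average this inequality over independent $z_i\sim\mathrm{Gamma}(a,1)$. At fixed $\lambda$, rescaling each $z_i$ gives
$$
\mathbb E\big[e^{-\sum_iz_i\sigma_i}\det H_z\big]=e^{-a\Phi}\,\mathbb E\det\Big(\nabla^2f_0+\sum_i\frac{z_i\nabla^2f_i}{1+\sigma_i}\Big).
$$
All the matrices are positive semidefinite. By the Cauchy–Binet formula, the last determinant is a polynomial in $z$ with nonnegative coefficients. Since the $z_i$ are independent and $\mathbb Ez_i^j\ge a^j$, its expectation is at least its value at $z=a\mathbf 1$. That value is at least $a^K\det\hat H$, which proves (8).

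*Step 4: comparison with the reference measure.* Let $Y=\operatorname{tr}(\hat H^{-1}H_x)/K$. The arithmetic–geometric mean inequality gives
$$
\det H_x\le Y^K\det\hat H\le(4K)^Ke^{Y/4}\det\hat H.\tag{9}
$$
We can write $Y=\omega_0+\sum_i\omega_i(1+\sigma_i)x_i$, where $(\omega_0,\dots,\omega_n)$ is a probability vector that depends only on $\lambda$. Rescaling each $x_i$ and using the convexity of the exponential, we get
$$
\mathbb E\big[e^{-\sum_ix_i\sigma_i}e^{Y/2}\big]\le2e^{-\Phi}.\tag{10}
$$

For $L\ge1$, let $\mathcal E(x)$ be the integral of $\det H_x$ over those $\lambda$ at which the inequality in (7) holds and $\max(\Phi,Y)>L$. The indicator of this set is at most
$$\exp\Big(1-\sigma_0-\sum_ix_i\sigma_i+\frac{\Phi+Y-L}{4}\Big).$$
Combining (9), (10), and (8) with $a=3/4$ yields
$$\mathbb E\,\mathcal E(x)\le2e\,(11KB)^Ke^{-L/4}.$$
Choose $L=O(K\ln(K/h))$ so that the right side is at most $hv/6$. By Markov's inequality, $\mathcal E(x)\le v/2$ outside an event of probability $h/3$.

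*Step 5: sampling.* Let $\nu$ be the measure with density $e^{-\sigma_0-\Phi/L}\det\hat H$. By (8), its total mass is at most $(2BL)^K$.

Suppose that $x$ is regular and $\mathcal E(x)\le v/2$. By (5) and (7), the integral of $\det H_x$ over the part of $I_x$ where $\Phi,Y\le L$ is at least $v/2$. On that part, (7) and (9) show that the density of $\nu$ is at least $e^{-2}L^{-K}\det H_x$. A sample from the normalized measure $\nu$ therefore falls in $I_x$ with probability at least
$$p_0=\frac{v}{2e^2(2BL^2)^K}.$$

Let $\mathcal N$ consist of $\lceil\ln(3/h)/p_0\rceil$ independent samples. For each such $x$, it misses $I_x$ with probability at most $h/3$. The three exceptional probabilities add up to at most $h$, so some realization of $\mathcal N$ has the required property. Its size is as claimed. ∎

### D. Upper Bound from Duality Polytopes

**Theorem 2.** There is an absolute constant $C_0$ with the following property. For every CMDP with $K\ge1$ constraints, every $\pi$, every $\epsilon\ge0$ and every $0<\alpha\le1/6$, at most
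$$\alpha^{-K/2}\big(K\ln(1/\alpha)\big)^{C_0K}$$
duality polytopes cover $\mathcal R_\epsilon$ except for a set of hit rate at most $\alpha$.

*Proof.* Let $x$ have independent $\mathrm{Exp}(1)$ coordinates, so that $x/\mathbf 1^\top x$ has law $\mu$. We build a list of multipliers, and call $x$ *covered* if $G_x(\lambda)\le0$ for a listed $\lambda$. By (3) and Lemma 1, it suffices to cover, up to probability $\alpha$, those $x$ at which $\pi$ is feasible and $\phi(x)\le0$.

*Removing large pieces.* Let $Q$ initially be the convex cone on which $\pi$ is feasible. While $\mathbb P(Q)>\alpha$ and some $\lambda\in\Lambda$ has $\mathbb P(G_x(\lambda)\le0\mid Q)\ge1/4$, add $\lambda$ to the list and intersect $Q$ with $\{G_x(\lambda)>0\}$. This stops after at most $1+4\ln(1/\alpha)$ rounds, and every removed point is covered. If $\mathbb P(Q)\le\alpha$, we are done.

Otherwise, $x$ conditioned on $Q$ is log-concave. Let $\bar x$ be its mean, and let $\bar G=G_{\bar x}$. For every $\lambda\in\Lambda$, the stopping rule and (F2) give
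$$\mathbb P\big(0<G_x(\lambda)\le\bar G(\lambda)\mid Q\big)\ge1/e-1/4>1/9 .$$
Hence $\bar G(\lambda)>0$. By the density bound in (F2), the conditional standard deviation of $G_x(\lambda)$ is at most $9\bar G(\lambda)$. Consequently, for $U\ge10$,
$$
\mathbb P\big(|G_x(\lambda)|>U\bar G(\lambda)\mid Q\big)\le e^{1-U/10}.\tag{11}
$$
Rescale all $g_i$ by one positive factor so that $\min_\Lambda\bar G=1$, and let $\lambda^\circ$ attain this minimum.

*Completing the list.* Set
$$t=\frac{\alpha}{8D},\qquad J=\Big\lceil\log_2\Big(1+\frac{4U}t\Big)\Big\rceil,\qquad h=\frac{t}{4UJ},$$
where $U\ge10$ is chosen of order $\ln(K/\alpha)$ so that $(1+J(2K+1))e^{1-U/10}\le\alpha/4$. For $1\le j\le J$, the polytope
$$\Omega_j=\{\lambda\in\Lambda:\bar G(\lambda)\le2^j\}$$
has nonempty interior. Apply Lemma 3 to $\Omega_j$ and the functions $g_i/(2^jU)$, obtaining sets $\mathcal T_j$ and $\mathcal N_j$. Add every $\mathcal N_j$ to the list. Since $1/h$ is $1/\alpha$ times a quantity polynomially bounded in $K$ and $\ln(1/\alpha)$, the list has the claimed size.

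*Checking coverage.* Consider $x\in Q$ with $\phi(x)\le0$. We discard three events, each of probability at most $\alpha/4$, after which the following hold.

1. By Lemma 2 applied to the conditional law, $\phi(x+t\bar x)\le0$.
2. By (11), $|G_x|\le U\bar G$ at $\lambda^\circ$ and on every $\mathcal T_j$.
3. By item 2 and Lemma 3, $\min_{\mathcal N_j}G_x\le\min_{\Omega_j}G_x+2^jUh$ for every $j$.

Let $\psi=G_x+(t/2)\bar G$, a convex function. By item 1, some $\lambda\in\Lambda$ has $\psi(\lambda)\le-(t/2)\bar G(\lambda)$. By item 2, $\psi(\lambda^\circ)\le2U$. Put
$$\theta=\min\Big\{1,\frac{4U}{t\bar G(\lambda)}\Big\},\qquad\lambda'=(1-\theta)\lambda^\circ+\theta\lambda .$$
Convexity gives $\psi(\lambda')\le0$ and $\bar G(\lambda')\le1+4U/t\le2^J$. Choose $j\in\{1,\dots,J\}$ with $2^{j-1}\le\bar G(\lambda')\le2^j$. Then
$$
\min_{\Omega_j}G_x\le G_x(\lambda')\le-2^jt/4\le-2^jUh.\tag{12}
$$
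By item 3, $\min_{\mathcal N_j}G_x\le0$, so $x$ is covered. ∎

**Remark 1.** The $(\delta,\epsilon)$-regret set of [4] is the $(0,\epsilon)$-regret set for the thresholds $\tau-\delta$. Both theorems extend to it by shifting the thresholds.

### E. Comparison of Bounds

Theorems 1 and 2 give, for all $K\ge1$ and $0<\alpha\le1/6$,
$$
\frac1{48}\left(\frac{\sqrt K}{3300\,\alpha}\right)^{K/2}\le N(K,\alpha)\le\alpha^{-K/2}\big(K\ln(1/\alpha)\big)^{C_0K}.
$$
Table I shows the two regimes.

| Regime | Necessary with arbitrary convex sets | Sufficient with duality polytopes |
|---|---|---|
| $K$ fixed, $\alpha\to0$ | $\Omega(\alpha^{-K/2})$ | $\alpha^{-K/2}\,\mathrm{polylog}(1/\alpha)$ |
| $\alpha$ fixed, $K\to\infty$ | $K^{(1/4-o(1))K}$ | $K^{O(K)}$ |

*Table I. Worst-case number of pieces needed to recover the hit rate within $\alpha$.*

For fixed $K$, the best $N$ duality polytopes thus miss a hit rate of $N^{-2/K}$ in the worst case, up to logarithmic factors. No other family of convex inner approximations has a better exponent. With the two constraints used in the experiments of [4], this rate is $1/N$, however finely the state space is discretized. On the other hand, Theorem 1(b) shows that the close agreement observed there can fail almost completely when there are many constraints.

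## IV. Applications to Other Sampling Distributions

The uncertainty in the initial distribution need not be uniform over the simplex. We consider three alternatives, beginning with the convex hulls used in [4].

**Proposition 1.** Theorem 2 also holds when $\beta$ is a mixture of any given distributions $\beta_1,\dots,\beta_m$, with mixture weights drawn uniformly from the simplex. The bound is independent of $m$.

*Proof.* Repeat the proof with $m$ exponential variables and the convex functions $g_i(\lambda)=\beta_i^\top(W_\lambda-V_r^\pi)-\tau^\top\lambda-\epsilon$. ∎

By repeating point masses in the list, this includes every Dirichlet distribution with integer parameters.

**Proposition 2.** For every log-concave distribution on $\Delta_{\mathcal S}$, Theorem 2 holds with $\alpha^{-K}$ in place of $\alpha^{-K/2}$.

*Proof.* Take $x=\beta$. Only Lemma 3 needs a replacement. By (12) and item 2, the function $G_x/(2^jU)$ is at most $-h$ at $\lambda'$ and at most $1$ on $\operatorname{conv}\mathcal T_j$. It is therefore nonpositive on
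$$(1-h/2)\lambda'+(h/2)\operatorname{conv}\mathcal T_j\subseteq\Omega_j .$$
In the coordinates of Lemma 3, this set contains an axis-parallel cube of side $h/K$. Let $\mathcal N_j$ consist of the points of the grid of mesh $h/K$ that lie in $\Omega_j$. There are at most $(5K^2/h)^K$ of them, and one lies in the cube. ∎

This covers the uniform distribution on any convex uncertainty set, such as a box or a Wasserstein-1 ball. Some assumption on the sampling distribution is necessary.

**Proposition 3.** For arbitrary sampling distributions, no finite bound holds, even for $K=1$ and $\alpha=1/2$.

*Proof.* Fix $m$. Use the example of Theorem 1 with $K=1$, $\vartheta=m^2+m$, and $M$ large. Choose $m$ distributions in $\mathcal G$ with $p=1,\dots,m$ and $Z=\vartheta+\zeta$. All of them lie in $\mathcal R_\epsilon$. By the separation argument, those that lie in one convex subset of $\mathcal R_\epsilon$ satisfy $|p-u|^2\le2\zeta$ for a common $u$. Once $\zeta<1/8$, each convex subset contains at most one of them. Sampling uniformly from these $m$ distributions therefore requires at least $m/2$ subsets. ∎

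## V. Conclusion

We determined how many convex pieces are needed to recover the hit rate of a regret set. In the worst case, the number is $\alpha^{-K/2}$ up to logarithmic factors for fixed $K$, and $K^{\Theta(K)}$ for fixed $\alpha$. Unions of the duality polytopes of [4] achieve these rates for every CMDP, and arbitrary convex sets cannot improve them.

Several questions remain open. We do not know whether the logarithmic factors can be removed, or whether the exponent $K/2$ holds for every log-concave sampling distribution. Theorem 2 also bounds only the number of polytopes, and it would be useful to know whether a simple rule for choosing nominal distributions attains the same rate.
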